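\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\hat}[1]{\widehat{#1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}

\title{A short proof of the statistical convergence rate for PDE-based ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
PDE-based ranking approximates nondominated sorting by estimating the density of the data and solving a Hamilton-Jacobi equation on a grid of spacing $h$. Abbasi, Calder and Oberman showed that for a positive Lipschitz density the computed solution has error $O(\sqrt h)$ with high probability. Their proof relies on an earlier convergence theory for the finite difference schemes. We give a short, self-contained proof in which a single maximization controls the discretization error and the effect of the sampling error together. It uses only the definition of viscosity solution, elementary inequalities and the Chernoff bound. The proof works in every dimension and also improves the probability estimate.
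\end{abstract}

\section{Introduction}
\label{intro}

Data that are scored by several criteria at once can be ranked by repeatedly removing the points that no other point beats in all criteria. This procedure, called \emph{nondominated sorting}, is a basic tool in multiobjective optimization~\cite{deb2002}. For large random samples the ranks are described by a Hamilton-Jacobi equation whose right hand side is the density of the data~\cite{ceh2014}. \emph{PDE-based ranking}~\cite{ceh2015} therefore replaces sorting by density estimation followed by one sweep of a finite difference scheme.

Abbasi, Calder and Oberman~\cite{aco} applied this method to anomaly detection in data streams and quantified its error. Their convergence theorem \cite[Theorem 2]{aco} concerns a histogram of $n$ independent samples from a positive Lipschitz density on $[0,1]^2$. It states that the numerical solution on a grid of spacing $h$ is uniformly within $C_1\sqrt h$ of the exact solution, with probability at least $1-\exp(-C_2nh^5-2\log h)$. Most of the work behind this theorem lies in the error analysis of Calder~\cite{calder2017}, which their proof quotes.

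Our aim is to prove the theorem directly from the definitions. We attach a paraboloid to the numerical solution at each grid point, multiply it by the exact solution for the uniform density, and use the product as a test function. At a point of contact, the equation and the scheme are both products of $d$ factors, and we compare these \emph{one factor at a time}. As a result we need no Lipschitz estimate for the solution, no comparison principle for the equation or the scheme, and no separate stability estimate.

Section \ref{sec:prev} recalls the equation and the earlier proof, and Section \ref{sec:schemes} describes the schemes. We prove a deterministic error bound in Section \ref{sec:analysis} and deduce the statistical rate (Theorem \ref{thm:rate}) in Section \ref{sec:rate}. Section \ref{sec:plain}, which is not needed for that proof, applies the same argument to the older scheme of~\cite{ceh2015}.

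\section{Previous work}
\label{sec:prev}

\subsection{Nondominated sorting}

Let $d\ge2$ and $\Gamma=[0,1]^d\setminus(0,1]^d$. Calder, Esedo\=glu and Hero~\cite{ceh2014} showed that the suitably scaled ranks of \emph{i.i.d.}~samples with density $f$ converge to the nondecreasing viscosity solution of
\begin{equation}\label{eq:HJE}
\left\{\begin{aligned}
u_{x_1}\cdots u_{x_d} &= f&&\text{in } (0,1]^d\\
u&=0&&\text{on } \Gamma.
\end{aligned}\right.
\end{equation}
Throughout, $f:[0,1]^d\to[m,\infty)$ is Lipschitz and $m>0$. Then $g:=f^{1/d}$ is also Lipschitz, and we denote its Lipschitz constant by $L$. With $\tau_+=\max(\tau,0)$, let
\[G(q):=\big((q_1)_+\cdots(q_d)_+\big)^{1/d}\qquad(q\in\R^d).\]

We interpret \eqref{eq:HJE} as in \cite{calder2017}. That is, $u$ is continuous and nondecreasing on $[0,1]^d$, vanishes on $\Gamma$, and for every $y\in(0,1]^d$ and every $\varphi$ smooth near $y$,
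\begin{equation}\label{eq:visc}
\begin{aligned}
G(\nabla\varphi(y))&\le g(y)&&\text{if $u-\varphi$ has a local maximum at $y$,}\\
G(\nabla\varphi(y))&\ge g(y)&&\text{if $u-\varphi$ has a local minimum at $y$.}
\end{aligned}
\end{equation}
Extrema are relative to $(0,1]^d$. The positive parts in $G$ matter only on the faces $\{x_i=1\}$; see \cite[Section 2]{calder2017} or \cite[Lemma 3.1]{cook} for this standard convention. We use nothing about $u$ beyond this definition.

\subsection{Convergence rates}

The proof in \cite{aco} has three parts: Hoeffding's inequality and a union bound for the histogram, stability of the scheme under changes of $f$, and the $O(\sqrt h)$ rates of \cite[Theorems 1.1 and 1.2]{calder2017}.\footnote{Results in \cite{aco,calder2017,cook} are numbered as in the arXiv versions.} To obtain those rates, Calder writes $u=d\,G(x)\,w$, which removes the singularity on $\Gamma$ and produces a zeroth order term of favorable sign. He proves that $w$ is Lipschitz \cite[Lemma 4.8]{calder2017} and adapts the classical error analysis to a scheme for $w$. A second scheme is then treated by comparison with the first \cite[Lemma 4.13]{calder2017}. Later work concerns higher order schemes~\cite{thawinrak} and rates for the ranks themselves~\cite{cook}.

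Our ingredients are known. The factorization is Calder's, and he also multiplies back by $G$ to deal with $\Gamma$ in a comparison principle \cite[Theorem 2.7]{calder2017}. Error estimates for Hamilton-Jacobi equations by doubling the variables are due to Crandall and Lions~\cite{cl1984} and Souganidis~\cite{souganidis}. The cell-by-cell treatment of the histogram follows \cite{aco}. Our contribution is to arrange the doubling argument so that the intermediate results above become unnecessary.

We will also use the classical superadditivity of the geometric mean~\cite{hlp}, in the form
\begin{equation}\label{eq:super}
G(q)>0,\quad t\ge0,\quad q_i'\ge q_i+t\ \text{ for all } i\qquad\Longrightarrow\qquad G(q')\ge G(q)+t.
\end{equation}
Indeed, all $q_i$ and $q_i'$ are positive, so the inequality of arithmetic and geometric means gives
\[\frac{G(q)+t}{G(q')}=\prod_{i}\Big(\frac{q_i}{q_i'}\Big)^{1/d}+\prod_{i}\Big(\frac{t}{q_i'}\Big)^{1/d}\le\frac1d\sum_{i}\frac{q_i+t}{q_i'}\le1.\]

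\section{Numerical schemes}
\label{sec:schemes}

As in \cite{aco}, let $h=1/K$ with $K\in\N$. Write $U_h=U\cap h\Z^d$ and $D_i^-w(x)=(w(x)-w(x-he_i))/h$. Let $\hat f\ge0$ be a grid function approximating $f$, and put $\hat g=\hat f^{\,1/d}$.

There are two formally first order upwind schemes in \cite{calder2017}. The proof in \cite{aco} cites the rates for both, so we treat both and keep their original labels:
\begin{equation}\label{eq:S2}\tag{S2}
\boxed{\ \prod_{i=1}^d(D_i^-v)_+=v^{d-1}\hat f\ \text{ in }(0,1]^d_h,\qquad v=0\ \text{ on }\Gamma_h,\qquad \hat u_h:=d\,v^{1/d},\ }
\end{equation}
\begin{equation}\label{eq:S3}\tag{S3}
\boxed{\ \prod_{i=1}^d(w+d\,x_iD_i^-w)_+=\hat f\ \text{ in }[0,1]^d_h,\qquad \hat u_h:=d\,G(x)\,w.\ }
\end{equation}
Each is solved in one sweep by taking the largest root at every grid point. A difference quotient whose coefficient is zero is omitted.

Suppose that $\hat f>0$. Then the solution of \eqref{eq:S2} is positive on $(0,1]^d_h$. This follows by induction, because $\prod_i(\tau-v(x-he_i))_+-h^d\hat f(x)\tau^{d-1}$ is negative for small $\tau>0$ and positive for large $\tau$. We may thus write $v=x_1\cdots x_d\,w^d$ with $w>0$, and then
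\[D_i^-v=\frac{x_1\cdots x_d}{x_i}\Big(w^d+(x_i-h)D_i^-(w^d)\Big).\]
After dividing \eqref{eq:S2} by $v^{d-1}$, both schemes take the form
\begin{equation}\label{eq:common}
\hat u_h(x)=d\,G(x)\,w(x),\qquad G(a(x))=\hat g(x)\qquad\text{for }x\in\Omega_h,
\end{equation}
where
\begin{align*}
\Omega_h&=(0,1]^d_h,& a_i&=w+(x_i-h)\,w^{1-d}D_i^-(w^d)&&\text{for \eqref{eq:S2},}\\
\Omega_h&=[0,1]^d_h,& a_i&=w+d\,x_iD_i^-w&&\text{for \eqref{eq:S3}.}
\end{align*}
In both cases the coefficient of the difference quotient vanishes when $x-he_i\notin\Omega_h$.

\section{Convergence analysis}
\label{sec:analysis}

We compare $\hat u_h$ directly with $u$, without passing through the numerical solution for the true density.

\begin{theorem}[Error Bound]\label{thm:det}
Let $\hat f>0$ and $\delta:=\max_{\Omega_h}|\hat g-g|$. For either of the schemes \eqref{eq:S2} and \eqref{eq:S3},
\[\max_{[0,1]^d_h}|\hat u_h-u|\le d\Big(\delta+\big(\tfrac14L^2+6d^2\big)\sqrt h\Big).\]
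\end{theorem}

\begin{proof}
Fix $c>\delta+(\frac14L^2+6d^2)\sqrt h$ and a sign $\sigma\in\{1,-1\}$. For $x\in\Omega_h$ and $y\in[0,1]^d$ set
\[R(x,y)=c+\frac{|y-x|^2}{\sqrt h},\qquad \varphi^x(y)=d\,G(y)\big(w(x)+\sigma R(x,y)\big).\]
We claim that $\sigma(u(y)-\varphi^x(y))\le0$ for all $x$ and $y$. Taking $y=x$ and both signs then gives $|u-\hat u_h|\le dc$ on $\Omega_h$. Since $u=\hat u_h=0$ on $\Gamma_h$, the theorem follows by decreasing $c$.

Suppose instead that $\sigma(u(y)-\varphi^x(y))$ has a positive maximum, attained at $(x,y)$. Both $u$ and $G$ vanish on $\Gamma$, so $y\in(0,1]^d$. Write $z=y-x$, $R=R(x,y)$ and $a=a(x)$.

We first vary $y$. The $i^{\rm th}$ partial derivative of $\varphi^x$ at $y$ is $b_i\,G(y)/y_i$, where
\[b_i:=w(x)+\sigma\Big(R+\frac{2d\,y_iz_i}{\sqrt h}\Big).\]
The positive numbers $G(y)/y_i$ have product one, so \eqref{eq:visc} says that
\begin{equation}\label{eq:vary_y}
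\sigma\big(G(b)-g(y)\big)\le0.
\end{equation}
Next we vary $x$. Since $G(y)>0$, the point $x$ minimizes $\sigma w+R(\cdot,y)$ over $\Omega_h$. Hence
\begin{equation}\label{eq:vary_x}
\sigma D_i^-w(x)\le p_i:=\frac{2z_i+h}{\sqrt h}\qquad\text{whenever }x-he_i\in\Omega_h.
\end{equation}

The key step is that the factors of the equation and of the scheme are separated:
\begin{equation}\label{eq:gap}
\boxed{\ \sigma(b_i-a_i)\ge t:=R-6d^2\sqrt h\qquad\text{for all }i.\ }
\end{equation}
For \eqref{eq:S3} this is immediate from \eqref{eq:vary_x}, because
\[\sigma(b_i-a_i)\ge R+\frac{2d\,y_iz_i}{\sqrt h}-d\,x_ip_i=R+\frac{d}{\sqrt h}\big(2z_i^2-x_ih\big)\ge R-d\sqrt h.\]
We verify it for \eqref{eq:S2} at the end. By the choice of $c$,
\begin{equation}\label{eq:t}
t>\delta+\frac{L^2\sqrt h}{4}+\frac{|z|^2}{\sqrt h}\ge\delta+L|z|\ge|\hat g(x)-g(y)|.
\end{equation}
Now combine \eqref{eq:super}, \eqref{eq:vary_y} and \eqref{eq:gap}. If $\sigma=1$, then $G(a)=\hat g(x)>0$ and
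\[g(y)\ge G(b)\ge G(a)+t=\hat g(x)+t.\]
If $\sigma=-1$, then $G(b)\ge g(y)>0$ and
\[\hat g(x)=G(a)\ge G(b)+t\ge g(y)+t.\]
Either conclusion contradicts \eqref{eq:t}.

It remains to check \eqref{eq:gap} for \eqref{eq:S2}, where the discrete chain rule leaves a remainder. Write $w=w(x)$. If $x_i>h$, let $r=w(x-he_i)/w>0$. We show that
\begin{equation}\label{eq:chain}
\sigma w^{1-d}D_i^-(w^d)=\sigma\frac wh\,(1-r^d)\le d\,p_i+5d^2\sqrt h.
\end{equation}
For $\sigma=1$ this follows from $1-r^d\le d(1-r)$ and \eqref{eq:vary_x}. For $\sigma=-1$, \eqref{eq:vary_x} reads $d(r-1)\le s:=d\,hp_i/w$, and $\varphi^x(y)>u(y)\ge0$ gives $w>R$. Since $hp_i^2\le5(z_i^2+h^2)\le5\sqrt h\,R$, we have
\[\frac wh\,s^2=\frac{d^2hp_i^2}{w}\le5d^2\sqrt h<w.\]
In particular $s^2<h\le1$, so $r^d\le e^{d(r-1)}\le e^s\le1+s+s^2$, and \eqref{eq:chain} follows. Multiplying \eqref{eq:chain} by $x_i-h\in[0,1]$, or using $a_i=w$ if $x_i=h$, we obtain
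\begin{align*}
\sigma(b_i-a_i)&\ge R+\frac{2d\,y_iz_i}{\sqrt h}-d(x_i-h)p_i-5d^2\sqrt h\\
&=R+\frac d{\sqrt h}\big(z_i^2+(z_i+h)^2-x_ih\big)-5d^2\sqrt h\ \ge\ R-6d^2\sqrt h.\qedhere
\end{align*}
\end{proof}

\section{Statistical convergence rate}
\label{sec:rate}

The grid divides $[0,1]^d$ into $h^{-d}$ cells. Given samples $X_1,\dots,X_n$, let $N(B)$ be the number that fall in the cell $B$. The histogram estimator is
\begin{equation}\label{eq:hist}
\hat f(x)=\frac{N(B_x)}{nh^d},
\end{equation}
where $B_x$ is a cell with a corner at the grid point $x$. In \cite{aco} this is the cell below and to the left of $x$. We allow any choice, which also provides the values on $\Gamma_h$ used by \eqref{eq:S3}.

\begin{theorem}[Statistical Rate]\label{thm:rate}
Suppose that $X_1,\dots,X_n$ are independent samples from a Lipschitz density $f\ge m>0$ on $[0,1]^d$, and let $u$ be the viscosity solution of \eqref{eq:HJE}. Compute $\hat u_h$ from the histogram \eqref{eq:hist} by \eqref{eq:S2} or \eqref{eq:S3}. There is a constant $C_1$, depending only on $d$ and $f$, such that
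\[\P\Big(\max_{[0,1]^d_h}|\hat u_h-u|\le C_1\sqrt h\Big)\ge1-\exp\Big(-\frac m6\,nh^{d+1}-d\log h\Big).\]
\end{theorem}

Since $h\le1$, the bound remains true with $h^{2d+1}$ in place of $h^{d+1}$. For $d=2$ that is exactly \cite[Theorem 2]{aco}, with $C_2=m/6$, and for $d\ge3$ it is the extension stated there after the theorem. The improvement from $nh^5$ to $nh^3$ in the plane comes only from using the multiplicative form of the Chernoff bound \cite[Corollary 4.6]{mu}: a binomial random variable $N$ satisfies
\begin{equation}\label{eq:chernoff}
\P\big(|N-\E N|\ge\eta\,\E N\big)\le2\exp\big(-\eta^2\,\E N/3\big)\qquad(0<\eta<1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $A$ be the event that $|N(B)-\E N(B)|<\sqrt h\,\E N(B)$ for every cell $B$, and let $P=1-\P(A)$. If $h=1$, the only cell contains all the samples and $P=0$. Otherwise $2\le h^{-d}$. As $\E N(B)\ge mnh^d$, \eqref{eq:chernoff} and a union bound give $P\le h^{-2d}\exp(-mnh^{d+1}/3)$. Therefore
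\[P\le\sqrt P\le h^{-d}\exp(-mnh^{d+1}/6).\]

Now assume that $A$ occurs. The average of $f$ over $B_x$ equals $f(x')$ for some $x'$ in the closure of $B_x$. Hence $\hat f(x)=\theta f(x')$ with $|\theta-1|<\sqrt h\le1$. In particular $\hat f>0$, and since $|\theta^{1/d}-1|\le|\theta-1|$,
\[|\hat g(x)-g(x)|\le|\theta-1|\,g(x')+|g(x')-g(x)|\le\big(\max g+\sqrt d\,L\big)\sqrt h.\]
Theorem \ref{thm:det} gives the result with $C_1=d\big(\max g+\sqrt d\,L+\frac14L^2+6d^2\big)$.
\end{proof}

\section{The backward difference scheme}
\label{sec:plain}

PDE-based ranking was first implemented in \cite{ceh2015} with the less accurate scheme
\begin{equation}\label{eq:S1}\tag{S1}
\boxed{\ \prod_{i=1}^d(D_i^-\hat u_h)_+=\hat f\ \text{ in }\Omega_h=(0,1]^d_h,\qquad \hat u_h=0\ \text{ on }\Gamma_h.\ }
\end{equation}
Experiments in \cite{ceh2015} suggested an error of order $h^{1/d}$, and no better order is possible even for $f\equiv1$ \cite[Section 1.1]{calder2017}. Our argument yields this rate once we factor out the \emph{discrete} solution for the uniform density.

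\begin{theorem}[Backward Differences]\label{thm:plain}
Let $\hat f>0$ and $\delta:=\max_{\Omega_h}|\hat g-g|$. The solution of \eqref{eq:S1} satisfies
\[\max_{[0,1]^d_h}|\hat u_h-u|\le d\Big(\delta+\big(\tfrac14L^2+d^3+d\max\hat g\big)h^{1/d}\Big).\]
\end{theorem}

On the event $A$ we have $\max\hat g\le2\max g$. So for $d=2$, Theorem \ref{thm:rate} holds for \eqref{eq:S1} as well.

\begin{proof}[Proof of Theorem \ref{thm:plain}]
Let $\eps=h^{1/d}$. Define an increasing function $\rho$ on $[0,1]_h$ by $\rho(0)=0$ and $d\,\rho^{d-1}D^-\rho=1$. By convexity $D^-(\rho^d)\le1$, so $\rho(\tau)\le\tau^{1/d}$. Hence $hD^-\rho(\tau)\ge\frac hd\tau^{1/d-1}\ge(\tau+h)^{1/d}-\tau^{1/d}$, and summation gives
\begin{equation}\label{eq:rho}
\tau^{1/d}-\eps\le\rho(\tau-h)\le\rho(\tau)\le\tau^{1/d}\qquad(\tau\in(0,1]_h).
\end{equation}
Write $\hat u_h=d\,\rho(x_1)\cdots\rho(x_d)\,w$ on $\Omega_h$. By the discrete product rule, \eqref{eq:S1} becomes $G(a)=\hat g$, where
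\[a_i=w+d\,\xi_iD_i^-w,\qquad\xi_i=\rho(x_i)^{d-1}\rho(x_i-h)\ge0.\]
Here $\xi_i=0$ if $x_i=h$, and $0\le x_i-\xi_i\le d\eps$ by \eqref{eq:rho}.

Repeat the proof of Theorem \ref{thm:det} with $\eps$ in place of $\sqrt h$ and $d^3$ in place of $6d^2$. The formula for $a_i$ was used only to check \eqref{eq:gap}. Since $h\le\eps^2$, that inequality now follows from
\[\sigma(b_i-a_i)\ge R+\frac d\eps\big(2z_i(z_i+x_i-\xi_i)-h\big)\ge R-\frac d\eps\Big(\frac{d^2\eps^2}{2}+h\Big)\ge R-d^3\eps.\]
We conclude that $|u-d\,Gw|\le d(\delta+(\frac14L^2+d^3)\eps)$ on $\Omega_h$. Finally, $w>0$, and at a maximum point of $w$ we have $a_i\ge w$ for all $i$, so $w\le\max\hat g$. By \eqref{eq:rho}, $|d\,Gw-\hat u_h|\le d^2\eps\max\hat g$, and adding the two bounds finishes the proof.
\end{proof}

\section{Conclusion}
\label{sec:con}

The convergence theorem of \cite{aco} follows from one family of test functions, the factorwise inequality \eqref{eq:gap} and the Chernoff bound. Two questions are not addressed by this argument.

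\begin{enumerate}
\item We require the histogram to be accurate in every cell. Errors in different cells should partly cancel, so the rate $\sqrt h$ may hold with fewer samples than Theorem \ref{thm:rate} requires.
\item Like the theorem in \cite{aco}, ours assumes independent samples, whereas the points sorted in anomaly detection are built from pairs of observations. Theorem \ref{thm:det} is deterministic, so only the estimate of $\P(A)$ would have to be redone in that setting.
\end{enumerate}

\end{document}
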